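# Stochastic Zeroth-order Functional Constrained Optimization with Integer Variables: Oracle Complexity and the Cost of Integer Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box problems often contain integer variables, and often the black box cannot be run at fractional values of them. We study such problems with a smooth convex objective, $m$ smooth convex constraints and noisy two-point evaluations. There are $n$ real variables and $d$ integer variables in $\{0,\dots,R\}$. The following bounds on oracle calls omit factors polynomial in $d$ and $\log(R/\epsilon)$.

For $R\ge2$ and accuracy $\epsilon\lesssim 1/(d^8R)$, integer queries require $3^dn/\epsilon^2$ calls, even with one constraint. With fractional queries, $2^d(m+n+R^2)/\epsilon^2$ calls suffice. For variables with two or three values, $m\le n$, and the same range of $\epsilon$, solving one continuous problem per integer assignment is therefore optimal. For large $R$ it is not: $(\log 2d)^{3d}2^{\mathcal O(d)}(m+n)/\epsilon^2$ integer queries suffice. In the noiseless pure-integer case, the same algorithm reduces the best comparison bound known to us from $2^{\mathcal O(d^2\log d)}\log R$ to $2^{\mathcal O(d\log\log d)}\log R$.

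## 1 Introduction

We prove lower and upper bounds on the oracle complexity of the mixed-integer problem

$$\min_{z\in Z,\ w\in W} f_0(z,w)\quad\text{such that}\quad f_i(z,w)\le0,\quad i\in\{1,\dots,m\}. \tag{1}$$

Here $Z=\{0,\dots,R\}^d$, and $W$ is the Euclidean unit ball of $\mathbb R^n$. Each $f_i=\mathbb E[F_i(\cdot,\xi_i)]$ is convex on $X=[0,R]^d\times W$ and is observed only through noisy evaluations.

Without integer variables, Nguyen and Balasubramanian (2022) solve (1) with $\mathcal O((m+1)n/\epsilon^2)$ oracle calls. They close by asking for methods and analysis that also cover binary variables. We study how far their guarantee extends to binary and general integer variables. The answer depends on *where the black box may be evaluated*.

### 1.1 Motivating applications

Both applications in that paper have integer variables: the number of leapfrog steps in Hamiltonian Monte Carlo, and the numbers of hidden units in a neural network. Neither simulator accepts a fractional value, so the experiments round these variables. In the terminology of Le Digabel and Wild (2015), integrality is *unrelaxable*.

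In other problems, such as choosing an order quantity, the simulator accepts any real input and only the final decision must be integral. We show that the two situations have exponentially different complexities.

### 1.2 Related works

For continuous problems, Duchi et al. (2015) showed that order $n/\epsilon^2$ two-point calls are necessary. Abronin et al. (2026) give lower bounds and accelerated methods with stochastic functional constraints.

When separation or subgradient information is available, mixed-integer complexity is governed by the Helly number $2^d$ (Doignon, 1973; Basu and Oertel, 2017; Basu et al., 2023). Kerger (2026) obtains a mixed-integer lower bound for exact function values, with fractional queries allowed.

Less is known when only values at integer points are available. Larson et al. (2021) give a finitely convergent method for convex functions. The closest results concern noiseless comparisons and *discrete conic* functions, a class larger than the convex functions. On a ball of radius $R$, Chirkov et al. (2019) prove a lower bound of $3^{d-1}\log(2R-1)$ comparisons, so the base 3 first appears there. Veselov et al. (2020) give an algorithm using $2^{\mathcal O(d^2\log d)}\log R$ comparisons.

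### 1.3 Methodology and Main Contributions

In this list we omit factors polynomial in $d$ and $\log(R/\epsilon)$.

- Theorem 3.1 shows that integer queries require $\min\{R+1,3\}^d\,n/\epsilon^2$ calls when $\epsilon\lesssim1/(d^8R)$. It holds for smooth convex functions and randomized algorithms that see numerical values. The combinatorial cost $3^d$ *multiplies* the statistical cost $n/\epsilon^2$.
- Theorem 3.2 shows that fractional queries need only $2^d(m+n+R^2)/\epsilon^2$ calls.
- Theorem 3.3 minimizes a convex function over the integer points of a convex subset of $[0,R]^d$, using $2^{\mathcal O(d\log\log d)}\log R$ integer evaluations. It tolerates evaluation errors, which yields the bound for (1) in Theorem 3.4.

The lower bound hides the optimum among nearly $3^d$ assignments. Their values exceed the optimum by only $\mathcal O(d\epsilon)$, so noise makes each one expensive to test. The upper bound combines a cut made from comparisons at midpoints with the subspace flatness theorem of Reis and Rothvoss (2023).

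## 2 Preliminaries and Methodology

**Notations:** Throughout, $d,n,R\ge1$, $m\ge0$ and $0<\epsilon\le1/2$. The norm $\|\cdot\|$ is Euclidean, and $[\cdot]_+$ is the coordinatewise positive part. The letters $C$ and $c_0$ denote large and small absolute constants, which may change between occurrences. The *fibre* over $z$ is $\{z\}\times W$.

**Assumption 2.1.** Problem (1) is feasible, and every $f_i$ is convex on $X$. For all $x\in X$, we have $\mathbb E F_0(x,\xi_0)^2\le1$ and $\sum_{i=1}^m\mathbb EF_i(x,\xi_i)^2\le1$.

**Assumption 2.2.** Almost surely, $F_i(\cdot,\xi_i)$ is $M_i$-Lipschitz on $X$ and has a $1$-Lipschitz gradient. Moreover, $M_0\le1$ and $\sum_{i=1}^mM_i^2\le1$.

These are the regularity conditions of Nguyen and Balasubramanian, normalized and imposed on $X$ in the Euclidean norm. We do not assume that Lagrange multipliers exist.

An *oracle call* specifies an index $i$ and two points $x,x'$. It returns $F_i(x,\xi)$ and $F_i(x',\xi)$ for one fresh sample $\xi$. With *integer queries* the points must lie in $Z\times W$. With *fractional queries* they may lie anywhere in $X$.

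**Definition 2.1.** Let $f_0^*$ be the optimal value of (1). A random point $\bar x\in Z\times W$ is an *$\epsilon$-solution* if

$$\mathbb E[f_0(\bar x)-f_0^*]\le\epsilon\qquad\text{and}\qquad\mathbb E\,\|[(f_1(\bar x),\dots,f_m(\bar x))]_+\|\le\epsilon .$$

We write $N_{\rm int}$ and $N_{\rm frac}$ for the smallest budget of calls, in the two models, with which a randomized algorithm returns an $\epsilon$-solution on every instance satisfying Assumptions 2.1 and 2.2.

Our upper bounds use a level-set formulation, as in Lin et al. (2020). For $t\in[-1,1]$, put

$$\tilde f=(f_0-t,f_1,\dots,f_m),\qquad \phi_t=\|[\tilde f]_+\|,\qquad g_t(z)=\min_{w\in W}\phi_t(z,w).$$

The function $g_t$ is convex and nonnegative. It has a zero in $Z$ whenever $t\ge f_0^*$. The first lemma assembles standard tools to evaluate it.

**Lemma 2.1.** Let $c\in Z$ and $\delta,\beta\in(0,1/2)$. Using $C(m+n)\delta^{-2}\log^2(1/\beta)$ calls in the fibre over $c$, one can compute $\bar w\in W$ and $\hat g(c)$ such that, with probability at least $1-\beta$,

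$$|\hat g(c)-g_t(c)|\le\delta,\qquad \phi_t(c,\bar w)\le g_t(c)+\delta .$$

With $Cd^2R^2\delta^{-2}\log(1/\beta)$ further fractional calls, the guarantee can include a vector $\hat s$ satisfying

$$g_t(z)\ge g_t(c)+\langle\hat s,z-c\rangle-2\delta\qquad\text{for all }z\in Z .$$

The second lemma is the construction behind the lower bound. In it, $R\ge2$, and coordinates are shifted so that $Z=\{-1,\dots,R-1\}^d$. For $p\in\{-1,0,1\}^d$, let $|p|$ be the number of nonzero entries. Fix $j\in\{1,\dots,d\}$ and set

$$Q=\{p\in\{-1,0,1\}^d:|p|=j\},\qquad \gamma=\frac1{4(j+1)},\qquad\kappa=\frac\gamma{2d},$$

$$\psi_i=\frac1{j+1-i}\quad(0\le i\le j),\qquad\quad \psi_i=1+4(i-j)\quad(i>j).$$

**Lemma 2.2.** Let $z^\star\in Q$. For $q\in Q$, let $h_q:W\to(-\infty,2]$ be convex and $2$-Lipschitz, with an $(8/\kappa)$-Lipschitz gradient. Suppose that

$$h_q\ge-\kappa\quad(q\ne z^\star),\qquad h_{z^\star}\ge-1+\gamma+\kappa .$$

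Put $h_p=0$ for $p\notin Q$. Then there is a convex function $\Phi$ on $X$ such that:

1. $\Phi(p,w)=\psi_{|p|}+h_p(w)$ for all $p\in\{-1,0,1\}^d$ and $w\in W$.
2. Over every other point of $Z$, the value of $\Phi$ is at least $1$ and does not depend on $w$, $z^\star$ or the $h_q$.
3. $|\Phi|\le Cd^2R$, $\|\nabla\Phi\|\le Cd^2$, and $\nabla\Phi$ is $Cd^7$-Lipschitz.

Thus any one fibre over $Q$ can be lowered until it contains the optimum, with no change on any other integer fibre.

### 2.1 Algorithmic Methodology

Algorithm 1 minimizes a convex function $g$ over the integer points of a convex set $\mathcal K$, from approximate values $\hat g$. Volumes are taken in the affine hull of the set concerned.

> **Algorithm 1: Midpoint cuts with branching**
>
> Split $\mathcal K\cap\mathbb Z^d$ into its nonempty residue classes modulo 2. Process each resulting set $A$ as follows.
>
> 1. If $A$ is a single point, evaluate $\hat g$ there and finish with $A$.
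> 2. Put $K=\operatorname{conv}A$. Let $\Lambda$ consist of the integer points in the affine hull of $A$ that have the same residue as $A$. Choose $o\in K$ to maximize the volume of $E=(K-o)\cap(o-K)$.
> 3. **Cut.** If there is a point $c\in\Lambda\cap\frac12(o+K)$:
>    - Choose a maximal $S\subseteq A$ with $s-s'\notin\frac18E$ for distinct $s,s'\in S$.
>    - Evaluate $\hat g$ at $(s+c)/2$ for each $s\in S$. Number $S$ as $s_1,s_2,\dots$ in nondecreasing order of these values.
>    - Let $l$ be the least index with $\operatorname{conv}\{s_1,\dots,s_l\}\supseteq c+\frac14E$.
>    - Replace $A$ by $A\cap\bigcup_{i<l}(s_i+\frac18E)$ and return to Step 1.
> 4. **Branch.** Otherwise, take the projection $\pi$ of Lemma 7.1 for $(\Lambda,K)$. Split $A$ by the value of $\pi$ and process each part.
>
> Return the evaluated point with the smallest $\hat g$.

The steps play the following roles.

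- **Residue classes.** They ensure that every midpoint in Step 3 is an integer point.
- **Step 3.** If $g(p)\ge g(v)$, then $g(2p-v)\ge g(p)$. This inference is classical (Nemirovski and Yudin, 1983). Here it removes a whole cap of $K$, using integer points only.
- **Step 4.** This is branching in the manner of Lenstra (1983), on a subspace as in Dadush (2012). It applies when the lattice is too coarse to supply the centre $c$.

## 3 Main results

### 3.1 Lower Bound for Integer Queries

**Theorem 3.1.** Let $B=\min\{R+1,3\}$ and $\epsilon\le c_0/(d^8R)$. Then

$$N_{\rm int}\ \ge\ \frac{c_0\,B^d\,n}{d^8\,\epsilon^2\log(1/\epsilon)} .$$

If $n\ge Cd^5\log(1/\epsilon)$, then $N_{\rm int}\ge c_0B^dn/(d^7\epsilon^2)$. Both bounds already hold with no constraints. They also hold with a zero objective and one constraint.

### 3.2 Upper Bounds

**Theorem 3.2.** With fractional queries,

$$N_{\rm frac}\le C\,2^dd^4\,\frac{m+n+R^2}{\epsilon^2}\log^4\frac{2R}\epsilon .$$

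**Theorem 3.3.** Let $\mathcal K\subseteq[0,R]^d$ be convex and contain an integer point, and let $g$ be convex on $\mathcal K$. Whatever values it receives, Algorithm 1 makes at most

$$(C\log^32d)^d\,\log 2R$$

evaluations, all in $\mathcal K\cap\mathbb Z^d$. If each has error at most $\delta\ge0$, the returned point $p$ satisfies

$$\hat g(p)\le\min_{\mathcal K\cap\mathbb Z^d}g+3\delta .$$

**Remark 3.1.** The algorithm only sorts the values it receives. With exact comparisons it therefore finds an exact minimizer, within the same bound for a larger $C$. Its only inference is that $g(2p-v)\ge g(p)$ when $v$ is a convex combination of evaluated points no higher than $p$. Discrete conic functions have this property by definition, so the bound improves on the comparison count of Veselov et al. (2020). They also bound running time, which we do not.

**Theorem 3.4.** With integer queries,

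$$N_{\rm int}\le C\min\left\{d^2(R+1)^d,\ (C\log^32d)^d\right\}\frac{m+n}{\epsilon^2}\log^4\frac{2R}\epsilon .$$

### 3.3 Detailed Comparison to Nguyen and Balasubramanian (2022)

Take $m\le n$ and $\epsilon$ as in Theorem 3.1, and omit factors polynomial in $d$ and $\log(R/\epsilon)$.

- **Binary variables:** With integer queries, the extension they ask for has complexity $2^dn/\epsilon^2$.
- **Three-valued variables:** With integer queries, the complexity is $3^dn/\epsilon^2$. Convexity across assignments gives no exponential saving over enumeration.
- **Rounding:** A method that rounds before evaluating makes integer queries, so Theorem 3.1 applies to it. For fixed $R\ge2$, it needs $(3/2)^d$ times as many calls in the worst case as a method with fractional access.
- **Large ranges:** The factor $(R+1)^d$ can be replaced by $2^{\mathcal O(d\log\log d)}$ without any fractional query.

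The powers of $d$ have not been optimized, and the separation is asymptotic in $d$.

## 4 Conclusion

For two- and three-valued unrelaxable variables, $m\le n$ and small $\epsilon$, we determined the complexity of (1) up to factors polynomial in $d$ and $\log(1/\epsilon)$. For large $R$ our bounds do not match. The factor due to the integer variables lies between $3^d/\mathrm{poly}(d)$ and $2^{\mathcal O(d\log\log d)}$, and we do not know whether it is $2^{\mathcal O(d)}$.

## References

- V. Abronin, A. Gasnikov and D. Dvinskikh. Gradient-free methods for stochastic convex optimization with stochastic functional constraints. arXiv:2609.35946, 2026.
- K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
- A. Basu, H. Jiang, P. Kerger and M. Molinaro. Information complexity of mixed-integer convex optimization. arXiv:2308.11153, 2023.
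- A. Basu and T. Oertel. Centerpoints: a link between optimization and convex geometry. *SIAM J. Optim.*, 2017.
- A. Chirkov, D. Gribanov, D. Malyshev, P. Pardalos, S. Veselov and N. Zolotykh. On the complexity of quasiconvex integer minimization problem. *J. Global Optim.*, 2019.
- D. Dadush. *Integer Programming, Lattice Algorithms, and Deterministic Volume Estimation*. PhD thesis, Georgia Tech, 2012.
- J.-P. Doignon. Convexity in cristallographical lattices. *J. Geometry*, 1973.
- J. Duchi, M. Jordan, M. Wainwright and A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Trans. Inform. Theory*, 2015.
- P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization. arXiv:2607.13335, 2026.
- J. Larson, S. Leyffer, P. Palkar and S. Wild. A method for convex black-box integer global optimization. *J. Global Optim.*, 2021.
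- S. Le Digabel and S. Wild. A taxonomy of constraints in simulation-based optimization. Preprint, 2015.
- H. Lenstra. Integer programming with a fixed number of variables. *Math. Oper. Res.*, 1983.
- Q. Lin, S. Nadarajah, N. Soheili and T. Yang. A data efficient and feasible level set method for stochastic convex optimization with expectation constraints. *JMLR*, 2020.
- S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 2015.
- A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.
- A. Nemirovski, S. Onn and U. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 2010.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.
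- A. Nguyen and K. Balasubramanian. Stochastic zeroth-order functional constrained optimization: oracle complexity and applications. arXiv:2210.04273, 2022.
- V. Reis and T. Rothvoss. The subspace flatness conjecture and faster integer programming. *FOCS*, 2023.
- S. Stein. The symmetry function in a convex body. *Pacific J. Math.*, 1956.
- S. Veselov, D. Gribanov, N. Zolotykh and A. Chirkov. A polynomial algorithm for minimizing discrete convic functions in fixed dimension. *Discrete Appl. Math.*, 2020.

---

# Supplementary Materials

## 5 Proofs for Section 2

### Proof of Lemma 2.1

We use stochastic descent–ascent (Nemirovski et al., 2009) with an accuracy certificate (Nemirovski et al., 2010). Let

$$Y=\{y\in\mathbb R^{m+1}_+:\|y\|\le1\},\qquad\mathcal L(z,w,y)=\langle y,\tilde f(z,w)\rangle,$$

so that $\phi_t=\max_{y\in Y}\mathcal L$. For $u=(w,y)$, put $H(u)=(\nabla_w\mathcal L(c,w,y),-\tilde f(c,w))$.

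*Estimators.* Let $D_lF_i$ be the difference quotient at $(c,(1-\nu)w)$ with step $\pm\nu$ in coordinate $l$, the sign chosen to stay in $X$. It costs one call and is within $2\nu$ of $\partial_lF_i((c,w),\xi)$.

Draw $i$ with probability $y_i^2/\|y\|^2$, and draw $l$ uniformly from the $n$ real coordinates. Estimate $\nabla_w\mathcal L$ by

$$n\|y\|^2y_i^{-1}(D_lF_i)\,e_l,$$

or by zero if $y=0$. The bias has norm at most $2\nu\sqrt{n(m+1)}$. The second moment is at most $n\sum_{i=0}^m(2M_i^2+8n\nu^2)$, which is at most $5n$ for small $\nu$.

The same construction with fractional queries estimates $\nabla_z\mathcal L$ with second moment at most $5d$. Choose $\nu$ so that both biases are also below $\delta/(1000R\sqrt d)$.

Estimate $\tilde f$ by evaluating one uniformly random component and multiplying it by $m+1$. This is unbiased, with second moment at most $5(m+1)$. Thus two calls give an estimate $\hat H$ with second moment at most $V=5(m+n+1)$.

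*One run.* Starting from $u_1=0$, take $T$ projected steps

$$u_{k+1}=\Pi_{W\times Y}(u_k-\eta\hat H_k),\qquad\eta=(VT)^{-1/2}.$$

Define

$$\rho=\max_{u\in W\times Y}\frac1T\sum_k\langle H(u_k),u_k-u\rangle,\qquad\bar w=\frac1T\sum_kw_k,\qquad s=\frac1T\sum_k\nabla_z\mathcal L(c,w_k,y_k).$$

Telescoping $\|u_k-u\|^2$ gives, for every $u\in W\times Y$,

$$\sum_k\langle\hat H_k,u_k-u\rangle\le\frac1\eta+\frac\eta2\sum_k\|\hat H_k\|^2 .$$

Apart from their bias, the errors $\hat H_k-H(u_k)$ are martingale differences. Their inner products with $u_k$ then have mean zero, and their sum has expected norm at most $\sqrt{VT}$. Hence

$$\mathbb E\rho\le3\sqrt{V/T}+\delta/300\le\delta/16\qquad\text{for }T=\lceil CV/\delta^2\rceil .$$

For any $(z,w)\in X$ and $y\in Y$, convexity in $(z,w)$ and linearity in $y$ give

$$\phi_t(z,w)\ge\frac1T\sum_k\mathcal L(z,w,y_k)\ge\frac1T\sum_k\mathcal L(c,w_k,y)+\langle s,z-c\rangle-\rho .$$

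Apply Jensen's inequality, maximize over $y$ and minimize over $w$. This yields

$$g_t(z)\ge\phi_t(c,\bar w)+\langle s,z-c\rangle-\rho. \tag{2}$$

Taking $z=c$ shows that $\rho\ge0$. By Markov's inequality, $\rho\le\delta/8$ with probability at least $1/2$.

*Validation.* Make $\lceil\log_2(2/\beta)\rceil$ independent runs. For each run, $\rho$ is a $2$-Lipschitz function of the vector

$$\frac1T\sum_k\big(\langle H(u_k),u_k\rangle,\ H(u_k)\big).$$

Sampling $k$ uniformly and using a fresh $\hat H$ estimates this vector with second moment at most $3V$. By Lemma 7.3, we can estimate every $\rho$ within $\delta/8$, with total failure probability at most $\beta/4$. Keep the run with the smallest estimate. With probability at least $1-3\beta/4$, it has $\rho\le3\delta/8$.

For that run, use Lemma 7.3 to estimate $\tilde f(c,\bar w)$ within $\delta/2$. Let $\hat g(c)$ be the norm of the positive part of this estimate. With fractional queries, also estimate $s$ within $\delta/(R\sqrt d)$ and call the result $\hat s$. Allow failure probability $\beta/8$ for each. All the claims now follow from (2). ∎

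### Proof of Lemma 2.2

Put $v_p(w)=\psi_{|p|}+h_p(w)$, so that $\kappa\le v_p\le1+4d$. Let

$$b_i=\frac{\psi_i-\gamma}{j-i}\quad(i<j),\qquad b_i=0\quad(i\ge j).$$

Then $0\le b_i\le1$. The sequence $(\psi_i)$ has nondecreasing increments, and for $i<j$,

$$\psi_{i+1}-\psi_i=\frac{\psi_i}{j-i}\ge b_i+2\kappa. \tag{3}$$

Define $3^d+d$ convex *pieces*, indexed by $p\in\{-1,0,1\}^d$ and $l\in\{1,\dots,d\}$:

$$\ell_p(z,w)=v_p(w)-b_{|p|}\sum_{l:\,p_l=0}z^\star_lz_l-8d\sum_{l:\,p_l\ne0}(1-p_lz_l),\qquad \ell'_l(z,w)=56d^2\left(z_l-\tfrac32\right).$$

*Points of $\{-1,0,1\}^d$.* At such a point $z$ we have $\ell_z=v_z$. We claim that every other piece is at most $v_z-\kappa$. This is clear for the pieces $\ell'_l$, which are negative. Let $p\ne z$ and $i=|p|$.

If $z$ differs from $p$ on the support of $p$, then $\ell_p\le1+4d+d-8d<0$. Otherwise $|z|=i+r$ with $r\ge1$, and there are three cases.

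- If $i\ge j$, then $\ell_p\le\psi_i+2$, while $v_z\ge\psi_i+4$.
- If $i<j$ and $z\ne z^\star$, then (3) gives $\ell_p\le\psi_i+rb_i\le\psi_{i+r}-2\kappa\le v_z-\kappa$.
- If $i<j$ and $z=z^\star$, then $\ell_p=\psi_i-(j-i)b_i=\gamma\le v_z-\kappa$.

*Other points of $Z$.* Here $r=\max_lz_l\ge2$. Every $\ell_p$ is at most $13d^2r$, while $\max_l\ell'_l\ge14d^2r$.

*Smoothing.* We use the method of Nesterov (2005). For a vector $a$ indexed by the pieces, let

$$\operatorname{smax}(a)=\max_\lambda\left\{\langle\lambda,a\rangle+\frac\kappa2\left(1-\|\lambda\|_{1+1/d}^2\right)\right\},$$

where $\lambda$ ranges over probability vectors. Let $\Phi$ be $\operatorname{smax}$ of the pieces. It is convex, being a maximum of convex functions.

On the simplex, the partial derivatives of $\frac\kappa2\|\lambda\|^2_{1+1/d}$ lie in $[0,\kappa]$. So if an entry of $a$ is at least $\kappa$ below the largest entry, its weight can be moved to the largest entry without decreasing the objective. Such entries can therefore be deleted. If only one entry remains, $\operatorname{smax}$ equals it. This proves properties 1 and 2.

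The function $\frac12\|\cdot\|_{1+1/d}^2$ is $(1/d)$-strongly convex in its own norm (Ball et al., 1994). There are at most $4^d$ pieces, so $\|\cdot\|_1\le4\|\cdot\|_{1+1/d}$. Hence the maximizer $\lambda(a)=\nabla\operatorname{smax}(a)$ satisfies

$$\|\lambda(a)-\lambda(a')\|_1\le(16d/\kappa)\,\|a-a'\|_\infty .$$

Each piece is bounded by $Cd^2R$, is $Cd^2$-Lipschitz, and has an $(8/\kappa)$-Lipschitz gradient. Since $1/\kappa\le16d^2$, the chain rule gives property 3. ∎

## 6 Proofs for Section 3

### Proof of Theorem 3.1

For $R\ge2$, choose $j$ to maximize $\binom dj2^j$. For $R=1$, use the construction for $R=2$ with $j=d$, and identify $\{0,1\}^d$ with $Q=\{\pm1\}^d$. This rescaling changes only absolute constants. In both cases,

$$|Q|\ge\max\{2,\ B^d/(d+1)\}.$$

Set $\Delta=4\epsilon/\gamma\le32d\epsilon$ and $a=1-2\gamma$. Our hard function is

$$f=\Delta(\Phi-3\gamma),$$

with $\Phi$ from Lemma 2.2. It serves either as the objective or as the first constraint, and all other functions are zero.

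The noise uses a small absolute constant $\sigma$ and the bump $\chi(z)=[1-4\|z\|^2]_+^2$. Integer translates of $\chi$ have supports with disjoint interiors. In both parts below, the noise has mean zero, and its values, gradient and gradient Lipschitz constant are bounded by $C\sigma$. By property 3 of Lemma 2.2, the moment and smoothness assumptions hold when $\epsilon\le c_0/(d^8R)$.

Fix an algorithm with budget $N$ that always returns an $\epsilon$-solution. A call *visits* $q$ if one of its points lies in the fibre over $q$. The output counts as one final visit. If $V_q$ is the number of visits to $q$, then

$$\sum_{q\in Q}V_q\le2N+1. \tag{4}$$

**Part 1: $n\ge Cd^5\log(1/\epsilon)$.**

*Instances.* Put $\tau=\kappa/2$ and

$$\varphi(s)=\begin{cases}-s,&s\le\tau,\\-s+(s-\tau)^2/(2\tau),&\tau\le s\le2\tau,\\-3\tau/2,&s\ge2\tau.\end{cases}$$

Draw independent vectors $\theta_q\sim N(0,I_n/n)$ for $q\in Q$. Call $\theta$ *good* if $|\|\theta_q\|-1|\le\kappa$ for all $q$. By the chi-square tail bound, $\theta$ fails to be good with probability at most $2\cdot3^de^{-n\kappa^2/8}\le1/8$.

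Given $z^\star$ and a good $\theta$, take

$$h_{z^\star}(w)=-a\langle\theta_{z^\star},w\rangle,\qquad h_q(w)=a\,\varphi(\langle\theta_q,w\rangle)\quad(q\ne z^\star).$$

These satisfy the hypotheses of Lemma 2.2. In particular, $h_{z^\star}\ge-a(1+\kappa)\ge-1+\gamma+\kappa$, because $2\kappa\le\gamma$. The oracle is

$$F((z,w),\xi)=f(z,w)+\sigma\sum_{q\in Q}\chi(z-q)\,\langle G_q,w\rangle\,\mathbf 1\{\|G_q\|\le2\},$$

where $\xi$ consists of independent vectors $G_q\sim N(0,I_n/n)$.

Call a queried or returned point $(q,w)$ a *hit at $q$* if $\langle\theta_q,w\rangle>\tau$. The minimum of $\Phi$ over the fibre of $z^\star$ is at most $1-a(1-\kappa)\le3\gamma$, so the minimum of $f$ there is at most zero. At every point of $Z\times W$ other than a hit at $z^\star$, we have $\Phi\ge4\gamma$, and hence $f\ge4\epsilon$. By Markov's inequality, an $\epsilon$-solution is a hit at $z^\star$ with probability at least $3/4$. This holds whether $f$ is the objective or the constraint.

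*Coupling.* The formulas in properties 1 and 2 define answers to integer queries for every $\theta$, good or not. Let $\mathbb P_q$ be the experiment with random $\theta$ and $z^\star=q$. Let $\mathbb P_0$ be the reference experiment in which every fibre over $Q$ uses $\varphi$.

Run both with the same $\theta$, noise and random seed. They agree up to and including the choice of the first hit at $q$. Therefore, for every integer $T\ge1$,

$$\tfrac58\le\mathbb P_q(\text{a hit at }q\text{ within the first }T\text{ visits to }q)+\mathbb P_0(V_q>T). \tag{5}$$

*Early hits are unlikely.* Take $T=\lfloor\sigma^2\tau^2n/(128\Delta^2)\rfloor$, which is of order $n/(d^6\epsilon^2)$. The condition on $n$ ensures that

$$2T\le e^{\tau^2n/4},\qquad\tau^2n\ge128,\qquad Te^{-n/2}\le1/16 .$$

Under $\mathbb P_q$, remove the indicator $\mathbf 1\{\|G_q\|\le2\}$ during the first $T$ visits to $q$. This changes probabilities by at most $Te^{-n/2}$. Condition on the seed and on all parameters and noise of the other fibres.

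A visit to $q$ now reveals only $U(\sigma G_q-a\Delta\theta_q)$, where $U$ has at most two orthonormal rows and is determined by earlier answers. The likelihood is a product of Gaussian factors. So the posterior of $\theta_q$ is always Gaussian, with covariance $\Sigma\preceq I_n/n$. The conditional mutual information gained in one visit is

$$\tfrac12\log\det\left(I+na^2\Delta^2\sigma^{-2}\,U\Sigma U^\top\right)\le\Delta^2/\sigma^2 .$$

The answers to the first $T$ visits therefore carry mutual information $\mathcal I\le\tau^2n/128$ about $\theta_q$.

These answers determine the at most $2T$ points used in those visits. If $\theta_q$ were independent of the answers, a hit among these points would have probability at most $2Te^{-\tau^2n/2}\le e^{-\tau^2n/4}$. Apply the data-processing inequality to the indicator of a hit. It bounds the true probability by

$$\frac{\mathcal I+\log2}{\tau^2n/4}\le\frac1{16}.$$

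The first term on the right of (5) is thus at most $1/8$. Hence $\mathbb P_0(V_q>T)\ge1/2$ for every $q$. By (4), $2N+1\ge|Q|T/2$, which gives

$$N\ge c_0B^dn/(d^7\epsilon^2).$$

**Part 2: any $n$.**

Take $h_{z^\star}=-a$, and $h_q=0$ otherwise. On the fibre over $q\in Q$, the function $f$ is a constant $\omega_q$, with $|\omega_q|\le\Delta\le\sigma/2$. Let

$$F=f+\sum_{q\in Q}\chi(z-q)(\zeta_q-\omega_q),$$

where the $\zeta_q\in\{\pm\sigma\}$ are independent with means $\omega_q$. A visit to $q$ reveals only $\zeta_q$.

Here $f\le0$ over $z^\star$, and $f\ge4\epsilon$ over every other point of $Z$. So under the instance $\mathbb P_q$ with $z^\star=q$, the output lies over $q$ with probability at least $3/4$.

Let $\mathbb P_0$ be the reference experiment with all $h_q=0$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_q)\le C\Delta^2\,\mathbb E_0V_q$. Average Pinsker's inequality over $q$ and use (4):

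$$\frac34\le\frac1{|Q|}+\sqrt{\frac{C\Delta^2(2N+1)}{|Q|}} .$$

Hence $N\ge c_0B^d/(d^3\epsilon^2)$. For $n<Cd^5\log(1/\epsilon)$, this implies the first bound of the theorem. Part 1 covers the remaining values of $n$. ∎

### Proof of Theorem 3.3

Let $k\ge1$ be the dimension of $K$. We have

$$\int_K\operatorname{vol}(K\cap(2x-K))\,dx=2^{-k}\operatorname{vol}(K)^2,$$

so $\operatorname{vol}E\ge2^{-k}\operatorname{vol}K$. This averaging argument is due to Stein (1956).

*A cut is well defined and cheap.* Since $o+E\subseteq K$ and $c\in\frac12(o+K)$, we have $c+\frac12E\subseteq K$. By maximality of $S$, we have $A\subseteq S+\frac18E$. Comparing support functions gives $\operatorname{conv}S\supseteq c+\frac38E$. So the index $l$ exists, and $l\ge2$.

The sets $s+\frac1{16}E$, for $s\in S$, are disjoint and lie in $K+\frac1{16}(K-o)$. Comparing volumes gives $|S|\le34^k$. The points $p_i=(s_i+c)/2$ lie in $K\cap\mathbb Z^d$.

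*A cut is valid.* A discarded point $z$ lies in $s_i+\frac18E$ for some $i\ge l$. Then

$$2p_i-z=c+(s_i-z)\in c+\tfrac18E\subseteq\operatorname{conv}\{p_1,\dots,p_l\}.$$

By convexity and the ordering, $g(2p_i-z)\le\hat g(p_i)+\delta$. Consequently,

$$g(z)\ge2g(p_i)-g(2p_i-z)\ge\hat g(p_i)-3\delta .$$

At termination, every integer point has been discarded in this way or evaluated in Step 1. This proves the accuracy claim.

*A cut makes progress.* The hull of $s_1,\dots,s_{l-1}$ misses a point of $c+\frac14E$. So there is a linear functional $u$ with $\max_Eu=1$ and $u(s_i-c)<\frac14$ for all $i<l$. Every retained point $z$ therefore has $u(z-c)<\frac38$.

Choose $v\in E$ with $u(v)=1$. The set $c+\frac7{16}v+\frac1{16}E$ lies in $K$, and its points $x$ satisfy $u(x-c)\ge\frac38$. It is thus disjoint from the new hull, and its volume is at least $32^{-k}\operatorname{vol}K$.

A $k$-dimensional integer polytope in $[0,R]^d$ has volume between $1/k!$ and $(R\sqrt d)^k$. Hence there are at most $C\,32^dd\log(2dR)$ consecutive cuts before the dimension drops or Step 4 applies. Call such a sequence, possibly empty, a *stage*. Processing a single point also counts as a stage. Each stage uses at most $C^d\log2R$ evaluations.

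*Branching creates few parts.* Translate so that $0\in A$. Then $\Lambda$ is a lattice of full rank in the span of $A$. Let $\mu$ be the covering radius from Lemma 7.1.

If $\mu\le\frac12$, then $-\frac12o\in\Lambda+\frac12K$, which supplies a point $c$ for Step 3. So $\mu>\frac12$ in Step 4.

Let $\pi$ have rank $i$. The translates of $\mu\,\pi K$ by $\pi\Lambda$ cover the range of $\pi$. So $\mu\,\pi K$ contains a measurable fundamental domain of $\pi\Lambda$. The translates of this domain by the points of $\pi A$ are disjoint and lie in $(1+\mu)\pi K$. By Lemma 7.1,

$$|\pi A|\le(3\mu)^i\,\frac{\operatorname{vol}(\pi K)}{\det(\pi\Lambda)}\le D^i,\qquad D=C\log^32d\ge2 .$$

Each part has dimension at most $k-i$.

Let $n_k$ be the largest number of stages generated by a set of dimension at most $k$. Then $n_0=1$ and $n_k\le1+\max_{1\le i\le k}D^in_{k-i}$. By induction, $n_k\le(k+1)D^k$. The at most $2^d$ residue classes therefore need at most $2^d(d+1)D^dC^d\log2R$ evaluations. This count does not use the accuracy of $\hat g$. ∎

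### Proof of Theorems 3.2 and 3.4

Put $\delta=\epsilon/20$. Suppose first that all uses of Lemma 2.1 succeed.

A *test* of the level $t$ evaluates $\hat g$ at some points of $Z$. It accepts if one of them has $\hat g\le3\delta$, and the corresponding point $(c,\bar w)$ then has $\phi_t\le5\delta=\epsilon/4$. We need tests that accept whenever $t\ge f_0^*$, in which case $\min_Zg_t=0$.

*Integer queries.* Evaluate all $(R+1)^d$ points, or run Algorithm 1 and apply Theorem 3.3.

*Fractional queries.* We use the centerpoint method of Basu and Oertel (2017). Start with $A=Z$, and evaluate at the point $c$ given by Lemma 7.2. If $\hat g(c)>3\delta$, then $g_t(c)>2\delta$. By Lemma 2.1, $g_t(z)>0$ for all $z\in Z$ with $\langle\hat s,z-c\rangle\ge0$. Delete these points from $A$ and repeat.

Each round deletes at least a $2^{-d}$ fraction of $A$ and never deletes a zero of $g_t$. So the test ends within $2^dd\log(R+1)+1$ rounds, and it accepts if a zero exists.

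*Bisection.* We have $|f_0^*|\le1$, so the level $t=1$ is accepted. Bisect $[-1,1]$, keeping an accepted upper endpoint and a lower endpoint that is at most $f_0^*$. After $\mathcal O(\log(1/\epsilon))$ tests, we have an accepted level $t\le f_0^*+\epsilon/4$. Its point has objective error at most $\epsilon/2$ and violation at most $\epsilon/4$.

*Failures and cost.* Let $J$ be the resulting bound on the number of uses of Lemma 2.1, and take $\beta=\epsilon/(4J)$. If no level is accepted, return an arbitrary point of $Z\times W$. Some use fails with probability at most $\epsilon/4$, and both errors are always at most $2$. The output is therefore an $\epsilon$-solution.

For enumeration and for the fractional method, $\log(1/\beta)\le Cd\log(2R/\epsilon)$. For Algorithm 1, $\log(1/\beta)\le Cd^2\log(2R/\epsilon)$, and the power of $d$ is absorbed into $C^d$. Multiplying $J$ by the costs in Lemma 2.1 gives both theorems. ∎

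## 7 Auxiliary results

**Lemma 7.1** (Reis and Rothvoss, 2023). Let $\Lambda\subset\mathbb R^k$ be a full-rank lattice, let $K\subset\mathbb R^k$ be a convex body, and let

$$\mu=\min\{r\ge0:\Lambda+rK=\mathbb R^k\}.$$

There is an orthogonal projection $\pi$, of some rank $i\ge1$, such that $\pi\Lambda$ is a lattice and

$$\mu\le C\log^3(2k)\left(\frac{\det(\pi\Lambda)}{\operatorname{vol}(\pi K)}\right)^{1/i}.$$

**Lemma 7.2** (Basu and Oertel, 2017, using Doignon, 1973). For every nonempty finite $A\subset\mathbb Z^d$, there is a point $c\in\mathbb Z^d\cap\operatorname{conv}A$ such that every closed half-space containing $c$ contains at least $2^{-d}|A|$ points of $A$.

**Lemma 7.3** (Nemirovski and Yudin, 1983; Minsker, 2015). Let $\zeta$ be a random vector in a Euclidean space, with $\mathbb E\|\zeta\|^2\le V$. Let $0<\delta\le\sqrt V$ and $\beta\in(0,1/2)$. From $CV\delta^{-2}\log(1/\beta)$ independent copies, a median-of-means estimator is within $\delta$ of $\mathbb E\zeta$ with probability at least $1-\beta$.
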